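\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\allowdisplaybreaks

\begin{document}

\title{Removing the bias of regression adjustment in completely randomized experiments by adding one covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares adjustment for covariates is biased in a completely randomized experiment, and with many covariates the bias can exceed the standard error. The usual remedies change the estimator. We ask whether the bias can instead be removed by adding a covariate. Often it can, and exactly. One more covariate per arm, computed from the covariate matrix before randomization, makes ordinary least squares unbiased for all potential outcomes, given a high-probability event on which the fits are well conditioned. We find a necessary and sufficient condition for this. With $p$ covariates and maximum leverage $\kappa$, it holds for every covariate matrix when $\kappa^2p\to0$, and this threshold is sharp. For all covariate matrices with $\kappa\log p\to0$, we determine up to a logarithmic factor how many added covariates are needed. The worst case is $\kappa^2p$. The resulting estimators are asymptotically normal and the usual standard errors are conservative. A finite-sample version needs no conditioning and allows $p$ proportional to the sample size.
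\end{abstract}

\section{Introduction}

\subsection{Regression adjustment under the randomization model}

Consider $n$ units with fixed potential outcome vectors $Y(1),Y(0)\in\R^n$ and a fixed covariate matrix $X\in\R^{n\times p}$. A uniformly random set of $n_1$ units is treated ($T_i=1$) and the remaining $n_0$ are controls ($T_i=0$). The target is the average treatment effect $\tau=n^{-1}\one\tr\{Y(1)-Y(0)\}$. The estimator of Lin (2013) fits ordinary least squares (OLS) in each arm and averages the difference of the two fitted functions over all units. It needs no outcome model, but it has a bias of the kind that Freedman (2008) criticized.

Lei and Ding (2021) showed how this bias grows with $p$. Let $\kappa$ be the largest leverage score. They proved that Lin's estimator is asymptotically normal if $\kappa p\to0$, and that subtracting an estimate of the leading bias weakens the requirement to $\kappa^2p\log p\to0$. When $\kappa\asymp p/n$, these conditions allow $p$ up to about $n^{1/2}$ and $n^{2/3}$, respectively.

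We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the maximum and Frobenius norms, $\circ$ for the entrywise product, and $\one_J$ for the indicator vector of a set $J$ of units.

\subsection{The bias as an omitted covariate}

Two observations of Lei and Ding (2021) lead to our question. First, the leading bias in each arm is proportional to the inner product of the leverage scores with the population OLS residuals, and those residuals are orthogonal to every covariate. Second, $X$ may be changed at will before randomization without changing the estimand, a freedom that they use to trim extreme values. Hence the leading bias would vanish if the leverage score were itself a covariate, and nothing prevents us from making it one.

Doing so changes the leverage scores, however. The higher-order bias also remains, and the new covariate brings a bias of its own. So we ask:
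\begin{quote}
Is there a covariate whose inclusion cancels the whole bias of OLS, including the bias that it creates, for all potential outcomes at once? If one is not enough, how many are needed?
\end{quote}
In each arm, the first question amounts to $n-p-2$ nonlinear equations in $n-p-2$ unknowns. Each equation is an average over all assignments, and has poles where some assignment makes the regression singular.

\subsection{Our contributions}

We answer both questions under $\kappa\log p\to0$, the leverage condition that Lei and Ding use for consistency. The added covariates must have vanishing leverage, and expectations are taken given a high-probability event on which both fits are well conditioned.

The bias in an arm is the inner product of the outcomes with a vector $b/n$ that depends only on $X$ and the arm sizes. We prove that one added covariate per arm makes OLS exactly unbiased if and only if $\|b\|_\infty=o(1+\|b\|)$ in both arms. This condition fails only when the bias matters and a single unit carries a fixed share of it. It holds for every $X$ with $\kappa^2p\to0$, and so throughout the range covered by the debiased estimator of Lei and Ding. It also holds for much larger $p$ when the leverage scores are not close to a linear function of the covariates.

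When the condition fails, the number of covariates needed is $\|b\|_\infty^2$ up to a logarithmic factor. This is $O(\kappa^2p)$, and an example attains that order. Thus $\kappa^2p$, which enters the analysis of Lei and Ding as a bound on a remainder, measures the worst-case number of omitted covariates. In particular, every $X$ with $\kappa\log p\to0$ can be enlarged so that uncorrected OLS is exactly unbiased and asymptotically normal. When $\kappa\asymp p/n$, this covers $p=o(n/\log n)$.

We also prove a finite-sample theorem with no conditioning, which applies to some designs with $p$ proportional to $n$. Finally, we show that simply appending the leverage score gives asymptotic normality for $p$ up to about $n^{3/4}$, provided that the enlarged matrix has vanishing leverage.

\section{Regression Adjustment with Added Covariates}

\subsection{Point estimators}

Assume that $(\one,X)$ has full column rank $d=p+1\ge2$. Let $\W$ be its column space and let $U\in\R^{n\times d}$ be an orthonormal basis of $\W$, with rows $u_i\tr$. Put
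\[
H=UU\tr,\qquad M=I-H,\qquad h=(H_{11},\ldots,H_{nn})\tr,\qquad \kappa=\|h\|_\infty .
\]
Our leverage scores include the intercept, so they exceed those of Lei and Ding by $1/n$. For arm $t\in\{0,1\}$, let
\[
\pi_t=n_t/n,\qquad D_t=\mathrm{diag}\{1(T_i=t)/\pi_t\},\qquad \Sigma_t=U\tr D_tU .
\]
The average of the fitted values from arm $t$ is $n^{-1}w_t\tr Y(t)$, where $w_t=D_tU\Sigma_t^{-1}U\tr\one$ is the vector of implied weights (Chattopadhyay and Zubizarreta, 2023). With $a_t=w_t-\one$, Lin's estimator satisfies
\[
\hat\tau-\tau=n^{-1}\{a_1\tr Y(1)-a_0\tr Y(0)\},\qquad a_t\perp\W .
\]
It is undefined when some $\Sigma_t$ is singular, so for general $X$ its bias must be defined conditionally. We set
\[
\A_X=\{\Sigma_0\succeq I/2,\ \Sigma_1\succeq I/2\},\qquad b_t=\E(a_t\mid\A_X),
\]
and call $b_t$ the \emph{bias vector}. Its norm is $n^{1/2}$ times the largest bias in arm $t$ over outcomes whose population residuals have mean square one.

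Now append $k\ge1$ columns $Z_t\in\R^{n\times k}$ to the regression in arm $t$. We may take them orthonormal and orthogonal to $\W$. A superscript $+$ marks quantities computed from $U_t^+=(U,Z_t)$, such as $M_t^+$, $\Sigma_t^+$, $a_t^+$ and $\hat\tau^+$. We let $\kappa^+$ be the larger of the two maximum leverages. If $Z_0=Z_1=Z$, then $\hat\tau^+$ is Lin's estimator with covariates $(X,Z)$. In general, it is the treatment coefficient in Lin's regression with the extra terms $T_iZ_{1,i}$ and $(1-T_i)Z_{0,i}$.

\subsection{Variance estimators}

Let $e(t)=M_t^+Y(t)$ be the population residuals of the enlarged regressions. Let $\hat\tau_e$ be the mean of $e(1)$ over the treated units minus the mean of $e(0)$ over the controls. Up to a factor $n/(n-1)$, the variance of $n^{1/2}\hat\tau_e$ is
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\|e(1)\|^2}{n_1}+\frac{\|e(0)\|^2}{n_0}-\frac{\|e(1)-e(0)\|^2}{n}
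=\frac{n_0n_1}{n}\left\|\frac{e(1)}{n_1}+\frac{e(0)}{n_0}\right\|^2 .
\end{equation}
With $\hat e_i$ the sample residuals of the enlarged regressions, the usual variance estimator is
\[
\hat\sigma^2=\sum_{t=0,1}\frac{n}{n_t(n_t-1)}\sum_{i:T_i=t}\hat e_i^2 .
\]
The HC1--HC3 versions are at least as large. Adding covariates never increases the first two terms of \eqref{eq:sigma}. When $Z_0=Z_1$, the last expression shows that it never increases $\sigma^2$ either.

\section{Main Results}

\subsection{Regularity conditions}

Limits are taken along a sequence of finite populations. We use the two design conditions of Lei and Ding (2021).

\begin{assumption}\label{a1}
$\min(\pi_0,\pi_1)\ge\pi_*$ for a constant $\pi_*>0$.
\end{assumption}

\begin{assumption}\label{a2}
$\kappa\log d\to0$.
\end{assumption}

They imply $\P(\A_X)\to1$. We ask that the added covariates keep the regression stable.

\begin{definition}
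An \emph{augmentation} consists of $Z_0$, $Z_1$ and a set $\A$ of assignments, all determined by $X$ and $n_1$. It is \emph{regular} if $\kappa^+\to0$, $\P(\A)\to1$, and $\Sigma_0^+,\Sigma_1^+\succeq\lambda I$ on $\A$ for a constant $\lambda>0$. Put $b_t^+=\E(a_t^+\mid\A)$. The augmentation is \emph{asymptotically unbiased} if $\|b_0^+\|+\|b_1^+\|\to0$. It is \emph{exactly unbiased} if $b_0^+=b_1^+=0$ for all large $n$, that is, if
\[
\E(\hat\tau^+\mid\A)=\tau\qquad\text{for all }Y(1),Y(0)\in\R^n .
\]
\end{definition}

Asymptotic unbiasedness means that the bias is $o(n^{-1/2})$ uniformly over outcomes with bounded residual mean square. Exact unbiasedness is meant in the same conditional sense as for post-stratification, which is unbiased given that no cell is empty (Miratrix et al., 2013). The set $\A$ is known in advance, so one can enforce it by redrawing the rare assignments outside it.

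The next result relates the bias vector to the leverage scores. It refines the leading bias term of Lei and Ding. Let $\vartheta_t=n\,n_{1-t}/\{(n-1)n_t\}$.

\begin{proposition}\label{p:bias}
Under Assumptions \ref{a1} and \ref{a2},
\[
\|b_t+\vartheta_tMh\|=O\{(\kappa^3d\log d)^{1/2}\},\qquad \|b_t\|_\infty=O(\kappa d^{1/2}).
\]
\end{proposition}

\subsection{Exact unbiasedness with one covariate}

\begin{theorem}\label{t:one}
Under Assumptions \ref{a1} and \ref{a2}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\|b_t\|_\infty=o(1+\|b_t\|)$ for $t=0,1$.
\item[(ii)] Some regular augmentation with one column per arm is exactly unbiased.
\item[(iii)] Some regular augmentation with boundedly many columns is asymptotically unbiased.
\end{enumerate}
In (ii), the two columns can be taken equal when $n_0=n_1$. With $\omega=\kappa^{1/2}+\max_t\|b_t\|_\infty/(1+\|b_t\|)$, one can achieve $\kappa^+\le C\omega^{1/6}$ and $\P(\A^c)\le C\exp(-c\omega^{-1/6})$, where $C,c>0$ depend only on $\pi_*$.
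\end{theorem}

So whenever boundedly many covariates can make the bias negligible, a single one can make it zero. In a balanced experiment, the estimator is Lin's with $p+1$ covariates. We have not optimized the exponent $1/6$.

The covariate takes one of two forms. When the bias is large, it is nearly parallel to $b_t$. When the bias is small, as it is for fixed $p$, a covariate parallel to $b_t$ can create as much bias as it removes. We then use a small perturbation of the indicator of an arbitrary group of units of suitable size. In both cases, Brouwer's fixed point theorem turns an approximate solution into an exact one.

Proposition \ref{p:bias} gives a sufficient condition that is easy to check.

\begin{corollary}\label{c:check}
Under Assumptions \ref{a1} and \ref{a2}, the statements in Theorem \ref{t:one} hold if $\kappa d^{1/2}=o(1+\|Mh\|)$. In particular, they hold for every $X$ with $\kappa^2p\to0$.
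\end{corollary}

Here $Mh$ is the residual from regressing the leverage scores on the covariates. When $\kappa\asymp p/n$, we have $\|h\|^2\asymp\kappa d$. The condition then holds as soon as the unexplained fraction $\|Mh\|^2/\|h\|^2$ is of larger order than $p/n$.

One may wonder whether the conditioning, rather than the covariate, removes the bias. The next theorem involves no conditioning and no limit, and it does not use Assumption \ref{a2}.

\begin{theorem}\label{t:finite}
For all $\pi_*,\lambda>0$ there is a constant $K$ with the following property. Suppose that Assumption \ref{a1} holds, that $Mh\neq0$, and that
\[
\eps=(1+\kappa d^{1/2})/\|Mh\|\le 1/K .
\]
Suppose also that appending $z^\circ=Mh/\|Mh\|$ gives $\Sigma_0^+,\Sigma_1^+\succeq\lambda I$ for every assignment. Then there are unit vectors $z_0,z_1\perp\W$ with $\|z_t-z^\circ\|\le K\eps$ such that appending $z_t$ in arm $t$ gives $\Sigma_t^+\succeq\lambda I/2$ for every assignment, and
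\[
\E\,\hat\tau^+=\tau\qquad\text{for all }Y(1),Y(0)\in\R^n
\]
under complete randomization. If $n_0=n_1$, one can take $z_0=z_1$.
\end{theorem}

\subsection{The number of covariates needed in general}

\begin{theorem}\label{t:number}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $k=k_n\ge1$.
\begin{enumerate}
\item[(i)] If a regular augmentation with $k$ columns per arm is asymptotically unbiased, then $\|b_t\|_\infty=o(\|b_t\|+k^{1/2})$ for $t=0,1$.
\item[(ii)] If $\|b_t\|_\infty=o\{\|b_t\|+(k/\log d)^{1/2}\}$ for $t=0,1$, then some regular augmentation with at most $k+1$ columns per arm is exactly unbiased. This holds for every $X$ if $\kappa^2d\log d=o(k)$.
\end{enumerate}
\end{theorem}

The two conditions differ only by the factor $\log d$. In (ii), all columns but the last are common to both arms. Their role is to \emph{add} bias, spread over many units, until no unit carries a fixed share of the total. The last column then removes all of it.

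\subsection{Asymptotic normality and variance estimation}

Let $\mathcal E_2=\max_t\|e(t)\|^2/n$. The following assumption combines the two outcome conditions of Lei and Ding, applied to the enlarged regressions.

\begin{assumption}\label{a3}
$\mathcal E_2>0$, $\max_t\|e(t)\|_\infty^2=o(n\mathcal E_2)$, and $e(1)\tr e(0)\ge(-1+\eta)\|e(1)\|\|e(0)\|$ for a constant $\eta>0$.
\end{assumption}

\begin{theorem}\label{t:normal}
Let Assumptions \ref{a1} and \ref{a2} hold. Take any regular, asymptotically unbiased augmentation with boundedly many columns, or the augmentation constructed for Theorem \ref{t:number}(ii). Then, uniformly in the potential outcomes,
\[
n\,\E\{(\hat\tau^+-\tau-\hat\tau_e)^2\mid\A\}=o(1)\,\mathcal E_2 .
\]
If Assumption \ref{a3} also holds, then $n^{1/2}(\hat\tau^+-\tau)/\sigma\rightsquigarrow N(0,1)$ and $\hat\sigma^2/\sigma^2\ge1-o_\P(1)$, with or without conditioning on $\A$.
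\end{theorem}

The exact covariate is defined by an equation that averages over assignments, and we make no claim about the cost of solving it. For asymptotic purposes the leverage score itself often suffices.

\begin{corollary}\label{c:lev}
Suppose that Assumption \ref{a1} holds, $\kappa^3d\log d\to0$, $Mh\ne0$ and $\|Mh\|_\infty=o(\|Mh\|)$. Then Lin's estimator with covariates $(X,h)$ satisfies the conclusions of Theorem \ref{t:normal}, for an event $\A$ with $\P(\A)\to1$.
\end{corollary}

When $\kappa\asymp p/n$, this allows $p=o\{n^{3/4}/(\log n)^{1/4}\}$.

\subsection{Comparison with existing results}

Earlier work on this bias modifies the estimator. Chiang et al.\ (2023) use leave-one-out fits and reach $p$ of about $n^{3/4}$. Song (2025) subtracts estimated Neumann-series terms up to a fixed degree $m$ and obtains normality when $p^{m+3}(\log p)^{m+1}=o(n^{m+2})$. Song's Neumann weights expand essentially the same object as our $b_t$, and that paper also uses a Poincar\'e inequality for exchanges of units. Chang et al.\ (2024) give an exact bias correction, and Lu et al.\ (2023) prove normality with $p$ proportional to $n$. Both rely on the population Gram matrix, so their errors, unlike that of OLS, depend on the linear part of the outcomes. Sample splitting and leave-one-out prediction also yield unbiased estimators (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018; Lu et al., 2025). In a one-sample setting, Derezi\'nski and Warmuth (2017) make least squares unbiased by replacing uniform sampling with volume sampling.

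We keep OLS itself, and we keep complete randomization up to an event of vanishing probability. To our knowledge, it was not known that enlarging $X$ can make OLS exactly unbiased, even for fixed $p$. We also know of no earlier bound on the number of covariates required. The range $p=o(n/\log n)$ exceeds that established for each fixed-degree correction above. We prove no variance bound or normal limit for $p$ proportional to $n$, where Theorem \ref{t:finite} concerns the bias only.

Adding a regressor to remove a bias is an old idea. Firth and Bennett (1998), Scharfstein et al.\ (1999) and Bang and Robins (2005) include the inverse selection probability as a covariate, which makes a regression estimator consistent. Under complete randomization that covariate is the intercept, so it leaves our bias untouched. Our equation resembles the subspace fixed point problems of Husseini et al.\ (1990). Their global argument needs continuity, which the poles of the OLS weights destroy, so we argue locally.

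\section{Examples}

\subsection{Heterogeneous leverage scores}

\begin{proposition}\label{p:mix}
Let the rows of $X$ be $x_i=r_i\gamma_i$, where $\gamma_i\sim N(0,I_p)$, $r_i^2$ is uniform on $[1,2]$, and all are independent. There are $C,c>0$, depending only on $\pi_*$, such that if Assumption \ref{a1} holds and $Cn^{1/2}\le p\le cn$, then $X$ satisfies the conditions of Theorem \ref{t:finite} with probability tending to one.
\end{proposition}

For these matrices, one added covariate makes OLS exactly unbiased under complete randomization even with $p$ proportional to $n$. The proof gives $\eps=O\{n^{1/2}/p+(p/n)^{1/2}\}$. So if $n^{1/2}\ll p\ll n/\log n$, Theorem \ref{t:normal} applies too, with $\A$ the set of all assignments.

\subsection{A bias carried by one unit}

Take $m$ strata of size $N$, $m$ strata of size $2N$, and one further unit. Let $\W$ be spanned by the $2m$ stratum indicators, with the following change. At the further unit, column $j$ takes the value
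\[
\alpha_j=(2m)^{-1}\pm m^{-1/2},
\]
with the plus sign for the small strata. The columns sum to $\one$, so $d=2m$ and $n=3mN+1$.

\begin{proposition}\label{p:spike}
Let Assumption \ref{a1} hold, $m\to\infty$ and $\log m=o(N)$. Then $\kappa\asymp p/n$, Assumption \ref{a2} holds, and $\|b_t\|_\infty\sim\|b_t\|\asymp\kappa p^{1/2}$. Every regular, asymptotically unbiased augmentation has $k\gg\kappa^2p$ columns.
\end{proposition}

Thus, among matrices with $\kappa\asymp p/n$, one covariate always suffices exactly when $p=o(n^{2/3})$. For $p=n^\gamma$ with $2/3<\gamma<1$, the worst case requires $n^{3\gamma-2+o(1)}$ added covariates.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \emph{J. Causal Inference} 1, 135--154.

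Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92. arXiv:2110.08425.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. \emph{Biometrika} 110, 615--629.

Chiang, H. D., Matsushita, Y. and Otsu, T. (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.

Derezi\'nski, M. and Warmuth, M. K. (2017). Unbiased estimates for linear regression via volume sampling. \emph{Adv. Neural Inf. Process. Syst.} 30.

Firth, D. and Bennett, K. E. (1998). Robust models in probability sampling. \emph{J. R. Statist. Soc. B} 60, 3--21.

Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Adv. Appl. Math.} 40, 180--193.

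H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hung. Acad. Sci.} 5, 361--374.

Husseini, S. Y., Lasry, J.-M. and Magill, M. J. P. (1990). Existence of equilibrium with incomplete markets. \emph{J. Math. Econ.} 19, 39--67.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 12991--13008.

Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. \emph{Ann. Probab.} 26, 1855--1873.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828. arXiv:1806.07585.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Statist.} 7, 295--318.

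Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. Preprint.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Miratrix, L. W., Sekhon, J. S. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. \emph{J. R. Statist. Soc. B} 75, 369--396.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models (with rejoinder). \emph{J. Am. Statist. Assoc.} 94, 1096--1146.

Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.} 3, 115--126.

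Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Eval. Rev.} 42, 458--488.

\endgroup

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

Section A states the lemmas and Section B derives the main results from them. Section C proves the lemmas and Proposition \ref{p:bias}. Section D treats the examples.

\section{Technical Lemmas}

Assumption \ref{a1} is in force throughout. We work in one arm and drop the subscript $t$. Put $\xi=D\one-\one$ and $P=I-\one\one\tr/n$. Constants $C,c>0$ depend only on $\pi_*$, on $\lambda$, and on the order of any moment involved. On an event specified by the context, $F=O_q(r)$ means that $\|F\|$ times the indicator of the event has $L^q$ norm at most $Cr$. We write $F=O_*(r)$ if this holds for every fixed $q$.

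\subsection{General results for sampling without replacement}

For a function $F$ of the assignment, let $F'$ be its value after a unit $j$ in the arm and a unit $l$ outside it are exchanged. Define
\[
|\nabla F|^2=n^{-1}\sum_{j,l}(F-F')^2,\qquad |\nabla_+F|^2=n^{-1}\sum_{j,l}(F-F')_+^2 .
\]

\begin{lemma}\label{l:known}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] $\E\xi=0$ and $\E\xi\xi\tr=\vartheta P$, with $c\le\vartheta\le C$. For $f_1,f_2,f_3\perp\one$, we have $\E\prod_{s=1}^3\xi\tr f_s=\vartheta_3\sum_if_{1i}f_{2i}f_{3i}$, where $|\vartheta_3|\le C$.
\item[(b)] For a fixed matrix $B$ and $s\ge1$, $\P(\|B\tr\xi\|>Cs\|B\|_F)\le e^{-s^2}$. Hence $B\tr\xi=O_*(\|B\|_F)$.
\item[(c)] For a fixed square matrix $B$, $\Var(\xi\tr B\xi)\le C\|B\|_F^2$.
\item[(d)] For a uniformly random set $J$ of $m$ units and $0<s\le1$,
\[
\P\Big(\Big\|\frac nm\sum_{i\in J}u_iu_i\tr-I\Big\|>s\Big)\le2d\exp\Big(-\frac{s^2m}{3n\kappa}\Big).
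\]
Since $\|\Sigma\|\le C$, it follows that $\Sigma-I=O_*\{(\kappa\log d)^{1/2}\}$.
\item[(e)] $\E\{F^2\log(F^2/\E F^2)\}\le C\,\E|\nabla F|^2$. Hence $\Var F\le C\,\E|\nabla F|^2$.
\end{enumerate}
\end{lemma}

The first two moments in (a) are standard. By exchangeability, $\E\xi_i\xi_j\xi_l$ is a linear combination of $1$, $1(i=j)+1(j=l)+1(i=l)$ and $1(i=j=l)$ with bounded coefficients. Only the last term contributes against centered vectors. Parts (b) and (c) follow from Lemmas A.3 and A.5 of Lei and Ding (2021), applied to $PB$ and $PBP$. Part (d) follows from Theorem 2.2 of Tropp (2011). Part (e) is the logarithmic Sobolev inequality of Lee and Yau (1998) for the Bernoulli--Laplace model.

We often use the following consequence of the Cauchy--Schwarz inequality, valid under any probability measure:
\begin{equation}\label{eq:cond}
|\E(F\mid\A)-\E F|\le2\{\Var(F)\,\P(\A^c)\}^{1/2}\qquad\text{if }\P(\A)\ge1/2 .
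\end{equation}
Under Assumption \ref{a2}, call a quantity \emph{negligible} if it is at most $Ce^{-c/\kappa}$ in absolute value for large $n$. Multiplying by fixed powers of $d$ and $1/\kappa$ preserves this property. By (d), the probability that $\Sigma\succeq3I/4$ fails is negligible, and so is $\P(\A_X^c)$. We also note that
\begin{equation}\label{eq:h}
\|h\|^2\le\kappa d,\qquad \|Mh\|_\infty\le\kappa+\kappa^{1/2}\|h\|\le2\kappa d^{1/2}.
\end{equation}

\subsection{Results on the least squares weights}

Let $R=D-DU\Sigma^{-1}U\tr D$. Then $0\preceq R\preceq D$ and $RU=0$. Appending $Z$ changes the weights by
\begin{equation}\label{eq:update}
a^+=a-RZ(Z\tr RZ)^{-1}Z\tr a .
\end{equation}
Indeed, the right side is orthogonal to $U$ and $Z$, and adding $\one$ to it gives a vector in the column space of $DU^+$. These two properties characterize $a^+$. The matrix $Z\tr RZ$ is a Schur complement in $\Sigma^+$, so $\Sigma^+\succeq\lambda I$ implies $Z\tr RZ\succeq\lambda I$.

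\begin{lemma}\label{l:exp}
On any event where $\Sigma\succeq\lambda I$, for unit vectors $f,\tilde f\perp\W$,
\begin{align}
f\tr R\tilde f&=f\tr\tilde f+\xi\tr(f\circ\tilde f)+O_*(\kappa),\label{eq:R}\\
f\tr a&=f\tr\xi-\vartheta f\tr h+O_1(\kappa^{1/2}+\kappa d^{1/2}).\label{eq:a}
\end{align}
\end{lemma}

The next lemma removes the dimension from the remainder in \eqref{eq:a}.

\begin{lemma}\label{l:y}
Under Assumption \ref{a2} and for large $n$, there is a fixed vector $y\perp\W$ with $\|y+b\|\le C\kappa\|b\|$ such that $\tilde a=a+Ry$ satisfies $\E(\tilde a\mid\A_X)=0$. Moreover, on $\A_X$,
\[
f\tr\tilde a=f\tr\xi+O_2(\kappa^{1/2})\qquad\text{for all unit }f\perp\W .
\]
\end{lemma}

\begin{lemma}\label{l:aug}
Let Assumption \ref{a2} hold and let $n$ be large. Let $Z$ have $k$ columns. Suppose that $\A\subset\A_X$, that $\rho=\P(\A^c)\le1/2$, and that $\Sigma^+\succeq\lambda I$ on $\A$. Put $y^+=M^+y$.
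\begin{enumerate}
\item[(a)] We have $\|b^++y^+\|\le C\{(\kappa^++\rho^{1/2})\|y^+\|+(\kappa^+k)^{1/2}+\rho^{1/2}\}$. On $\A$, for unit $f\perp U^+$, we have $f\tr(a^+-\xi)=O_2\{(\kappa^+k)^{1/2}+\|y^+\|\}$.
\item[(b)] If $Z=z$ is one column and $\max(\|z\|_\infty,\kappa^{1/2},\rho^{1/6})\le\eps\le1$, then
\[
\|b^++y^++\vartheta M^+(z\circ z)\|\le C(\eps^2\|y^+\|+\eps^3+\eps\kappa^{1/2}).
\]
\item[(c)] If $\kappa^+\log(d+k)\to0$ and $\rho\to0$, then, with $h_Z$ the diagonal of $ZZ\tr$,
\[
\|b^++y^++\vartheta M^+h_Z\|=o\{1+\|y\|+(\kappa^+k)^{1/2}\}.
\]
\end{enumerate}
\end{lemma}

\section{Proofs of the Main Results}

We use Brouwer's theorem in the following standard form. A continuous vector field $\Phi$ on a closed Euclidean ball centered at the origin has a zero if $v\tr\Phi(v)$ is positive on the whole boundary, or negative on the whole boundary.

Given a unit vector $z^\circ\perp\W$, let $\Pi$ be the projection onto the orthogonal complement of $\W$ and $z^\circ$. We parametrize nearby covariates by
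\begin{equation}\label{eq:chart}
z=z(v)=(1-\|v\|^2)^{1/2}z^\circ+v,\qquad \Pi v=v,\quad\|v\|\le r<1 .
\end{equation}
Then $\|z-z^\circ\|\le2r$. On the boundary $\|v\|=r$,
\begin{equation}\label{eq:bdry}
\|M^+z^\circ\|=r,\qquad v\tr M^+z^\circ=-r^2(1-r^2)^{1/2}.
\end{equation}
Also, $\Pi b^+=0$ implies $b^+=0$, because $b^+$ is orthogonal to $\W$ and $z$, and $z\tr z^\circ\ne0$. Below, $O(\cdot)$ and $o(\cdot)$ for vectors refer to the Euclidean norm.

\subsection{Proofs of exact unbiasedness}

\begin{proof}[Proof of Theorem \ref{t:one}]
Clearly (ii) implies (iii). Theorem \ref{t:number}(i), whose proof does not use the present theorem, shows that (iii) implies (i). So assume (i), which gives $\omega\to0$.

\emph{Step 1: the starting vector and the event.} Let $L=\lceil\omega^{-1/6}\rceil$, $s=L^{-1/2}$ and $J=\{1,\ldots,L\}$. We have $L\le n$ because $\omega\ge\kappa^{1/2}\ge n^{-1/2}$. By Lemma \ref{l:y},
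\[
\kappa^{1/2}\le Cs^{12},\qquad \|y\|_\infty\le Cs^{12}(1+\|y\|).
\]
Every vector $f$ satisfies
\begin{equation}\label{eq:J}
\|H(\one_J\circ f)\|\le(L\kappa)^{1/2}\|f\|\le Cs^{11}\|f\| .
\end{equation}
In each arm define
\[
z^\circ=\begin{cases}y/\|y\|&\text{if }\|y\|>s^3,\\ M\one_J/\|M\one_J\|&\text{if }\|y\|\le s^3.\end{cases}
\]
In the first case $\|z^\circ\|_\infty\le Cs^9$. In the second, $\|z^\circ-s\one_J\|\le Cs^{11}$ by \eqref{eq:J}. Let
\begin{equation}\label{eq:A}
\A=\A_X\cap\{(z_t^\circ)\tr R_tz_t^\circ\ge1/2\text{ for }t=0,1\}.
\end{equation}
On $\A_X$ we have $(z^\circ)\tr Rz^\circ\ge1+\xi\tr(z^\circ\circ z^\circ)-2\|U\tr(\xi\circ z^\circ)\|^2$. Here $\|z^\circ\circ z^\circ\|\le Cs$ and $\|\mathrm{diag}(z^\circ)U\|_F^2\le\kappa$. So Lemma \ref{l:known}(b) gives $\rho=\P(\A^c)\le Ce^{-c/s^2}$, which is smaller than any power of $s$.

On $\A$, block inversion shows that $\Sigma^+\succeq cI$ when $z^\circ$ is appended. As $\|D\|\le C$, the same holds, with a smaller $c$, for all $z(v)$ in \eqref{eq:chart} when $r=o(1)$. We keep $\A$ fixed from now on. Then $b^+$ is a continuous function of $v$, and the two arms can be solved separately.

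\emph{Step 2: the case $\|y\|>s^3$.} Take $r=s^4$. Then
\[
\|z\|_\infty\le2s^4,\qquad \|z\circ z\|\le2\|z^\circ\|_\infty+2r^2\le Cs^8 .
\]
On the boundary, Lemma \ref{l:aug}(b) with $\eps=2s^4$ and \eqref{eq:bdry} give
\[
v\tr b^+\ge\{1-o(1)\}r^2\|y\|-Crs^8 .
\]
This is positive because $r\|y\|>s^7$. So $\Pi b^+$ has a zero in the ball, and there $b^+=0$.

\emph{Step 3: the case $\|y\|\le s^3$.} Take $r=s^{3/2}$. Then $z=s\one_J+v+O(s^3)$ and $\|z\|_\infty\le2s$. Let $S$ be the diagonal matrix with entries $1$ on $J$ and $-1$ elsewhere. Expanding the square,
\[
z\circ z-sz=2s\one_J\circ v-sv+v\circ v+O(s^4)=sSv+O(s^3).
\]
Since $M^+z=0$ and $\|y^+\|\le s^3$, Lemma \ref{l:aug}(b) with $\eps=2s$ gives
\begin{equation}\label{eq:small}
b^+=-\vartheta sM^+Sv+O(s^3).
\end{equation}
For $f\perp\W$, we have $HSf=2H(\one_J\circ f)=o(\|f\|)$ by \eqref{eq:J}. Also $Sz-z^\circ$ and $Sz^\circ-z$ are $o(1)$, because $S$ fixes $s\one_J$. Therefore
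\[
\|M^+Sv\|=\{1-o(1)\}\|v\|,\qquad \|\Pi Sf\|=\{1-o(1)\}\|f\|\quad\text{for }f\perp\W,z .
\]
The first relation and \eqref{eq:small} show that, on the boundary,
\[
v\tr\Pi Sb^+\le-\{1-o(1)\}\vartheta sr^2+Crs^3<0 .
\]
So $\Pi Sb^+$ has a zero in the ball. The second relation, with $f=b^+$, shows that $b^+=0$ there.

In both cases $\kappa^+\le\kappa+4s^2\le C\omega^{1/6}$, so the augmentation is regular. If $n_0=n_1$, exchanging the two arms preserves the design and $\A_X$. Hence $y_0=y_1$ by their construction in Section C.2, so $z_0^\circ=z_1^\circ$ and $\A$ is preserved too. The two arms then have the same equation, and we use the same solution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:check}]
The remainder in Proposition \ref{p:bias} is $o(\kappa d^{1/2})$. So $1+\|b\|\ge c(1+\|Mh\|)$ for large $n$, while $\|b\|_\infty=O(\kappa d^{1/2})=o(1+\|Mh\|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:finite}]
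Put $\Lambda=\|Mh\|$. By \eqref{eq:h}, $\kappa^{1/2}\le\eps$, $\|z^\circ\|_\infty\le2\eps$ and $n\ge K^2$. Use \eqref{eq:chart} with $r=K_1\eps$, where $K_1$ is chosen below. If $K$ is large relative to $K_1$, then $\Sigma^+\succeq\lambda I/2$ for every $v$ and every assignment. So $b^+=\E a^+$ is continuous in $v$.

By \eqref{eq:a}, $f\tr a=-\vartheta\Lambda f\tr z^\circ+O_1(\eps\Lambda)$ for every unit $f\perp\W$, including $f=z$. Now let $f\perp\W,z$ be a unit vector and put $Q=z\tr Rz$. As $|f\tr Rz|/Q\le C$, formula \eqref{eq:update} gives
\[
f\tr b^+=-\vartheta\Lambda\{f\tr z^\circ-z\tr z^\circ\,\E(f\tr Rz/Q)\}+O(\eps\Lambda).
\]
By \eqref{eq:R}, $\E f\tr Rz=O(\kappa)$, and both $f\tr Rz$ and $Q-1$ are $O_2(\eps+r)$. Hence $\E(f\tr Rz/Q)=O\{(\eps+r)^2\}$, and
\[
b^+=-\vartheta\Lambda M^+z^\circ+O\{\Lambda(\eps+r^2)\}.
\]
On the boundary, \eqref{eq:bdry} gives $v\tr b^+\ge\Lambda r\{cr-C(\eps+r^2)\}$. This is positive if we first take $K_1$ large and then $K\ge2K_1$ large. So $b^+$ has a zero in the ball. When $n_0=n_1$, the two arms again have the same equation.
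\end{proof}

\subsection{Proof of the bounds on the number of covariates}

We first reduce to $\A\subset\A_X$. On the event $\A$ of a regular augmentation, $a^+=\xi-DU^+(\Sigma^+)^{-1}(U^+)\tr\xi$. So for unit $f$,
\begin{equation}\label{eq:crude}
f\tr a^+=O_*\{(d+k)^{1/2}\}.
\end{equation}
Since $\P(\A_X^c)$ is negligible, \eqref{eq:cond} shows that replacing $\A$ by $\A\cap\A_X$ changes $b^+$ by $o(k^{1/2})$. After this replacement, Lemma \ref{l:aug}(a) shows that every regular, asymptotically unbiased augmentation satisfies
\begin{equation}\label{eq:yplus}
\|y^+\|=o(k^{1/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:number}]
(i) We have $y=y^++ZZ\tr y$, so $\|y\|_\infty\le\|y^+\|+(\kappa^+)^{1/2}\|y\|$. The claim follows from \eqref{eq:yplus} and $\|y+b\|\le C\kappa\|b\|$.

(ii) The last sentence of (ii) follows from Proposition \ref{p:bias}. That proposition also gives $\|b_t\|_\infty=o\{(d/\log d)^{1/2}\}$, so we may assume $k\le d$. Choose even integers $L$ with $L/\log d\to\infty$ so slowly that
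\[
\kappa L\to0,\qquad \|b_t\|_\infty=o(\|b_t\|+\gamma)\quad(t=0,1),\qquad\text{where }\gamma=(k/L)^{1/2}.
\]
Since $d\le n\kappa$, we have $kL=o(n)$. There is a set $J$ of $kL$ units with
\begin{equation}\label{eq:goodJ}
\Big\|\sum_{i\in J}u_iu_i\tr\Big\|=o(1),\qquad\|\one_J\circ y_t\|=o(1)\|y_t\|\quad(t=0,1).
\end{equation}
To see this, take a random set of size $m\ge kL$ with $m=o(n)$ and $m/(n\kappa\log d)\to\infty$. By Lemma \ref{l:known}(d) and Markov's inequality, it satisfies \eqref{eq:goodJ} with positive probability. So does any subset of it.

Split $J$ into $k$ blocks of size $L$. Let column $j$ of $Z^\circ$ equal $L^{-1/2}$ on half of block $j$, $-L^{-1/2}$ on the other half, and zero elsewhere. Then $\|U\tr Z^\circ\|=o(1)$, so $B=(Z^\circ)\tr MZ^\circ$ satisfies $\|B-I\|=o(1)$. Append $Z=MZ^\circ B^{-1/2}$ in both arms.

Each row of $MZ^\circ$ is within $o(\kappa^{1/2})=o(L^{-1/2})$ of the corresponding row of $Z^\circ$. Hence $\|h_Z-\one_J/L\|_\infty=o(1/L)$ and $\kappa^+\le2/L$. In particular, $(X,Z)$ satisfies Assumption \ref{a2}. The vectors $h_Z$ and $\one_J/L$ are nonnegative with sum $k$, so also $\|h_Z-\one_J/L\|=o(\gamma)$. Note that $\|\one_J/L\|=\gamma$.

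By \eqref{eq:goodJ} and $(Z^\circ)\tr\one_J=0$, the projections of $\one_J$ and $y$ onto the columns of $U^+$ are $o(\|\one_J\|)$ and $o(\|y\|)$. Apply Lemma \ref{l:aug}(c) with $\A=\A_{(X,Z)}\subset\A_X$. The bias vector of $(X,Z)$ is then
\[
b^+=-y-\vartheta\one_J/L+o(1+\|y\|+\gamma).
\]
The first two terms are asymptotically orthogonal by \eqref{eq:goodJ}. So $1+\|b^+\|\ge c(1+\|y\|+\gamma)$. On the other hand, $\|b^+\|_\infty=o(1+\|y\|+\gamma)$ by the choice of $L$. Thus $(X,Z)$ satisfies condition (i) of Theorem \ref{t:one}, which supplies the last column.
\end{proof}

\subsection{Proofs of asymptotic normality and conservatism}

\begin{proof}[Proof of Theorem \ref{t:normal}]
The augmentation in Theorem \ref{t:number}(ii) adds one column to a matrix that satisfies Assumption \ref{a2}. So it suffices to treat bounded $k$. By \eqref{eq:yplus} and Lemma \ref{l:aug}(a), $f\tr(a^+-\xi)\to0$ in $L^2$ on $\A\cap\A_X$, uniformly over unit $f\perp U^+$. The contribution of $\A\setminus\A_X$ is negligible by \eqref{eq:crude}. The first claim now follows from
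\[
\hat\tau^+-\tau-\hat\tau_e=n^{-1}\{(a_1^+-\xi_1)\tr e(1)-(a_0^+-\xi_0)\tr e(0)\}.
\]
Under Assumption \ref{a3}, \eqref{eq:sigma} gives $\sigma^2\ge c\min(\eta,1)\mathcal E_2$. Also $\hat\tau_e=\sum_iT_i\{e_i(1)/n_1+e_i(0)/n_0\}$ is the total of a simple random sample from a centered population. The largest squared element of that population is a vanishing fraction of its sum of squares. The central limit theorem of H\'ajek (1960) gives the normal limit.

The residual sum of squares in arm $t$ is $\pi_te(t)\tr R_t^+e(t)$. By \eqref{eq:R} for the enlarged matrix and Lemma \ref{l:known}(b),
\[
e(t)\tr R_t^+e(t)=\|e(t)\|^2+O_\P\{\|e(t)\|_\infty\|e(t)\|+\kappa^+\|e(t)\|^2\}.
\]
So $\hat\sigma^2=\sum_t\|e(t)\|^2/n_t+o_\P(\mathcal E_2)\ge\sigma^2+o_\P(\mathcal E_2)$. Conditioning on $\A$ affects neither limit, because $\P(\A)\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:lev}]
The rate condition implies Assumption \ref{a2}. Take $z=z^\circ=Mh/\|Mh\|$ and define $\A$ by \eqref{eq:A}. The augmentation is regular by the argument in Step 1 above. Moreover,
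\[
\|y^+\|\le\|y-\vartheta Mh\|\le C\kappa\|b\|+\|b+\vartheta Mh\|\to0
\]
by Proposition \ref{p:bias} and \eqref{eq:h}. Lemma \ref{l:aug}(a) gives $\|b^+\|\to0$, so Theorem \ref{t:normal} applies.
\end{proof}

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{l:exp} and Proposition \ref{p:bias}}

For unit $f\perp\W$, put $\phi_f=U\tr Df=U\tr(\xi\circ f)$. By Lemma \ref{l:known}(b), $\phi_f=O_*(\kappa^{1/2})$. Since $f\tr R\tilde f=f\tr D\tilde f-\phi_f\tr\Sigma^{-1}\phi_{\tilde f}$, we obtain \eqref{eq:R}.

Put $\psi=(\Sigma-I)U\tr\xi=U\tr\mathrm{diag}(\xi)H\xi$. From $a=\xi-DU\Sigma^{-1}U\tr\xi$,
\begin{equation}\label{eq:three}
f\tr a=f\tr\xi-\xi\tr\mathrm{diag}(f)H\xi+\phi_f\tr\Sigma^{-1}\psi .
\end{equation}
By Lemma \ref{l:known}(a) and (c), the quadratic form has mean $\vartheta f\tr h$ and variance at most $C\sum_if_i^2h_i\le C\kappa$. Coordinate $j$ of $\psi$ is $\xi\tr\mathrm{diag}(U_{\cdot j})H\xi$. So $\E\psi=\vartheta U\tr(h-\one/n)$, and the variances of the coordinates sum to at most $C\|h\|^2$. Thus $\psi=O_2\{(\kappa d)^{1/2}\}$, which proves \eqref{eq:a}.

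Now impose Assumption \ref{a2}. By Lemma \ref{l:known}(d) and H\"older's inequality, on $\A_X$,
\[
\phi_f\tr\Sigma^{-1}\psi=\phi_f\tr\psi+O_1\{(\kappa^3d\log d)^{1/2}\}.
\]
Lemma \ref{l:known}(a) gives $\E\xi_i\xi_j\xi_l=\vartheta_3\sum_mP_{im}P_{jm}P_{lm}$. Using $Hf=0$ and $H\one=\one$,
\[
\E\phi_f\tr\psi=\sum_{i,j,l}f_iH_{ij}H_{jl}\E\xi_i\xi_j\xi_l
=\vartheta_3\sum_{m,j}f_mH_{mj}P_{jm}(H_{jm}-n^{-1})=\vartheta_3\sum_mf_m(h_m-n^{-1})^2 .
\]
This is $O(\kappa\|h\|)=O\{(\kappa^3d)^{1/2}\}$. Since $\|\phi_f\|\le C$ always, $\phi_f\tr\psi$ and the first two terms of \eqref{eq:three} have variances at most $Cd$. By \eqref{eq:cond}, conditioning on $\A_X$ changes their means negligibly. Taking the supremum over $f$ proves the first bound in Proposition \ref{p:bias}. The second follows from the first and \eqref{eq:h}. \qed

\subsection{Proof of Lemma \ref{l:y}}

The matrix $G=\E(R\mid\A_X)$ maps $\W^\perp$ into itself. By \eqref{eq:R} and \eqref{eq:cond}, it is within $C\kappa$ of the identity there. Let $y\in\W^\perp$ solve $Gy=-b$. Then $\E(\tilde a\mid\A_X)=0$ and $\|y+b\|\le C\kappa\|b\|$. By \eqref{eq:a}, $\|y\|\le Cd^{1/2}$. It remains to prove the second-moment bound.

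\emph{Step 1: weights defined for every assignment.} Let $\Sigma_*=\Sigma+\{1/2-\lambda_{\min}(\Sigma)\}_+I$ and
\[
g=\one+y-U\Sigma_*^{-1}U\tr(\xi+Dy).
\]
Whenever $\Sigma\succeq I/2$, we have $Dg=\one+\tilde a$ and $U\tr Dg=U\tr\one$. Put $\Xi=d^{1/2}+\|U\tr\xi\|$, which is $O_*(d^{1/2})$. Exchanging units $j$ and $l$ changes $\Sigma_*^{-1}$ by at most $C(h_j+h_l)$. It changes $U\tr(\xi+Dy)$ by at most $C(h_j^{1/2}+h_l^{1/2})\Xi$. So for every assignment,
\begin{equation}\label{eq:rough}
\|g-\one\|\le C\Xi,\qquad\sum_i|\nabla g_i|^2\le Cd\,\Xi^2 .
\end{equation}
By these bounds and the Cauchy--Schwarz inequality, events of negligible probability contribute negligibly to all expectations below.

\emph{Step 2: a bound on the gradient.} Define
\[
\Gamma=\max\{\|v\circ g\|:v\in\W,\ \|v\|=1\}.
\]
Since $\one\in\W$, we have $\|g\|^2/n\le\Gamma^2$. Let $\mathcal B=\{\Sigma\succeq3I/4\}$. On $\mathcal B$, every exchange leaves $\Sigma'\succeq I/2$. Write $K=U\Sigma^{-1}U\tr$. Since $g'-g\in\W$ and $U\tr D'g'=U\tr Dg$,
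\begin{equation}\label{eq:swap}
g'-g=K'(D-D')g,\qquad K'=K+K(D-D')K' .
\end{equation}
The entries of $K'$ are at most $2\kappa$ in absolute value. Hence
\[
|g_i'-g_i|\le C(|K_{ij}|+|K_{il}|)(|g_j|+|g_l|).
\]
Row $i$ of $K$ lies in $\W$ and has norm at most $2\kappa^{1/2}$. Summing over $j$ and $l$ gives
\begin{equation}\label{eq:grad}
|\nabla g_i|^2\le C\kappa\Gamma^2\qquad\text{on }\mathcal B .
\end{equation}
If $v$ attains $\Gamma$ at the current assignment, then $\Gamma-\Gamma'\le\|v\circ(g-g')\|$. So also $|\nabla_+\Gamma|^2\le C\kappa\Gamma^2$ on $\mathcal B$.

\emph{Step 3: concentration with an exceptional set.} Suppose that $0\le F\le1$ and that $\E(|\nabla_+F|^2-C\kappa)_+$ is negligible. We claim that
\begin{equation}\label{eq:herbst}
\P(F\ge\E F+1/4)\text{ is negligible.}
\end{equation}
This is Herbst's argument. Apply Lemma \ref{l:known}(e) to $e^{\theta F/2}$ with $\theta\ge0$. Exchanges are reversible, so $\E|\nabla\cdot|^2=2\E|\nabla_+\cdot|^2$. The entropy of $e^{\theta F}$ is therefore at most
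\[
C\theta^2\,\E(|\nabla_+F|^2e^{\theta F})\le C\theta^2(\kappa+e^{\theta-c/\kappa})\,\E e^{\theta F}.
\]
For $\theta\le c/(2\kappa)$ this is at most $C\kappa\theta^2\E e^{\theta F}$. Equivalently, $\theta^{-1}\log\E e^{\theta F}$ has derivative at most $C\kappa$. So $\log\E e^{\theta(F-\E F)}\le C\kappa\theta^2$ in this range. Markov's inequality with $\theta$ a small multiple of $1/\kappa$ proves \eqref{eq:herbst}.

\emph{Step 4: $\Gamma$ is bounded.} Let $\Gamma_0$ be the larger of $1$ and a median of $\Gamma$. Take $F=\min\{1,(\Gamma/\Gamma_0-1)_+\}$. Then $\E F\le1/2$, and $F-F'\le2(\Gamma-\Gamma')/\Gamma$ whenever $F>F'$. So $|\nabla_+F|^2\le C\kappa$ on $\mathcal B$. Off $\mathcal B$ we use $|F-F'|\le\|g-g'\|$ and \eqref{eq:rough}. By \eqref{eq:herbst}, $\P(\Gamma\ge2\Gamma_0)$ is negligible.

Now \eqref{eq:grad} shows that $|\nabla g_i|^2\le C\kappa\Gamma_0^2$ outside an event of negligible probability. Lemma \ref{l:known}(e) gives $\Var(g_i)\le C\kappa\Gamma_0^2$. Applying \eqref{eq:herbst} to $\min\{1,|g_i-\E g_i|/\Gamma_0\}$ shows that $\P(|g_i-\E g_i|\ge\Gamma_0/2)$ is negligible, uniformly in $i$.

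The choice of $y$ controls the means. We have $\E(D_{ii}g_i\mid\A_X)=1$, so $\E(D_{ii}g_i)-1$ is negligible. Since $\E(D_{ii}g_i)=\E g_i+\mathrm{Cov}(\xi_i,g_i)$, we get
\[
|\E g_i-1|\le C\kappa^{1/2}\Gamma_0 .
\]
Hence $\P(|g_i|>\Gamma_1)$ is negligible for $\Gamma_1=1+2\Gamma_0/3$. A unit vector $v\in\W$ has $v_i^2\le h_i$, so
\[
\Gamma^2\le\Gamma_1^2+\sum_ih_ig_i^2\,1(|g_i|>\Gamma_1).
\]
The sum has negligible expectation because $\sum_ih_i=d$. Thus $\Gamma_0\le\Gamma_1+1$, which gives $\Gamma_0\le6$. We conclude that $\P(\Gamma\ge12)$ is negligible and that
\begin{equation}\label{eq:gi}
\max_i\E(g_i-1)^2\le C\kappa .
\end{equation}

\emph{Step 5: the second moment.} Let $F=f\tr D(g-\one)$, which equals $f\tr(\tilde a-\xi)$ on $\A_X$. On $\mathcal B$, put $\hat f=KDf\in\W$, so that $\|\hat f\|\le2\|\phi_f\|$. By \eqref{eq:swap} and $U\tr D(f-\hat f)=0$,
\[
F'-F=f\tr(D'-D)(g-\one)+(\hat f')\tr(D-D')g,\qquad \hat f'-\hat f=K'(D'-D)(f-\hat f).
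\]
The second identity gives $|\hat f_j'|+|\hat f_l'|\le C(|\hat f_j|+|\hat f_l|+\kappa|f_j|+\kappa|f_l|)$. So on $\mathcal B$,
\[
|\nabla F|^2\le C\sum_jf_j^2(g_j-1)^2+C\|\hat f\|^2\Gamma^2+C\kappa^2\Big(\sum_jf_j^2g_j^2+\Gamma^2\Big).
\]
For every assignment, $|\nabla F|^2\le Cd\,\Xi^2$ by \eqref{eq:rough}. Using \eqref{eq:gi}, the bound on $\Gamma$ and Lemma \ref{l:known}(e), we get $\Var F\le C\kappa$. Finally, $\E(F\mid\A_X)=-\E(f\tr\xi\mid\A_X)$ is negligible by \eqref{eq:cond}. Hence $\E(F^2\mid\A_X)\le C\kappa$. \qed

\subsection{Proof of Lemma \ref{l:aug}}

Put $Q=Z\tr RZ$. The linear map $a\mapsto a^+$ in \eqref{eq:update} annihilates the columns of $RZ$. So we may replace $a=\tilde a-Ry$ by $\tilde a-Ry^+$. For unit $f\perp U^+$, on $\A$,
\begin{equation}\label{eq:master}
f\tr a^+=f\tr\tilde a-f\tr Ry^++f\tr RZQ^{-1}Z\tr Ry^+-\Delta_f,\qquad\Delta_f=f\tr RZQ^{-1}Z\tr\tilde a .
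\end{equation}
By Lemma \ref{l:known}(b) and Lemma \ref{l:y},
\begin{equation}\label{eq:pieces}
Z\tr Rf=Z\tr(\xi\circ f)-Z\tr DU\Sigma^{-1}\phi_f=O_*\{(\kappa^+)^{1/2}\},\qquad Z\tr\tilde a=Z\tr\xi+O_2\{(\kappa k)^{1/2}\},
\end{equation}
and $Z\tr\xi=O_*(k^{1/2})$. The first bound also applies with $y^+/\|y^+\|$ in place of $f$.

Now take expectations in \eqref{eq:master} given $\A$. The first term contributes $O(\rho^{1/2})$, by Lemma \ref{l:y} and \eqref{eq:cond} under $\P(\cdot\mid\A_X)$. The second contributes $-f\tr y^++O\{(\kappa+\rho^{1/2})\|y^+\|\}$, by \eqref{eq:R}. The third is $O_1(\kappa^+\|y^+\|)$. Therefore
\begin{equation}\label{eq:mean}
f\tr b^+=-f\tr y^+-\E(\Delta_f\mid\A)+O\{(\kappa^++\rho^{1/2})\|y^+\|+\rho^{1/2}\}.
\end{equation}
In these bounds, $\kappa^+$ may be taken as the maximum leverage in the arm at hand.

(a) By \eqref{eq:pieces} and $\|Z\tr Rf\|\le C$, we have $\Delta_f=O_2\{(\kappa^+k)^{1/2}\}$. With \eqref{eq:mean}, this proves the first claim. The two middle terms of \eqref{eq:master} are at most $C\|y^+\|$ in absolute value, so Lemma \ref{l:y} gives the second.

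(b) Here $\kappa^+\le2\eps^2$. Put $\zeta=\xi\tr(z\circ z)$. Both $\zeta$ and $\xi\tr(f\circ z)$ are $O_*(\eps)$. By \eqref{eq:R} and $Q\ge\lambda$,
\[
f\tr Rz=\xi\tr(f\circ z)+O_*(\kappa),\qquad Q^{-1}=1-\zeta+O_*(\eps^2).
\]
Together with $z\tr\tilde a=\xi\tr z+O_2(\kappa^{1/2})$, these give
\[
\Delta_f=\{\xi\tr(f\circ z)\}(\xi\tr z)(1-\zeta)+O_1(\eps^3+\eps\kappa^{1/2}).
\]
The vectors $f\circ z$, $z$ and $z\circ z-\one/n$ are centered. By Lemma \ref{l:known}(a), the leading product has mean
\[
\vartheta f\tr(z\circ z)-\vartheta_3\sum_if_iz_i^2(z_i^2-n^{-1})=\vartheta f\tr(z\circ z)+O(\eps^3).
\]
Conditioning on $\A$ changes this mean by $O(\rho^{1/2})=O(\eps^3)$. Substituting into \eqref{eq:mean} proves (b).

(c) By Lemma \ref{l:known}(d) for $U^+$, $\|\Sigma^+-I\|\to0$ in every $L^q$. So do $\|Z\tr DU\|$ and, on $\A$, $\|Q^{-1}-I\|$. By \eqref{eq:pieces}, $\Delta_f$ then differs from $\xi\tr\mathrm{diag}(f)ZZ\tr\xi$ by $o\{(\kappa^+k)^{1/2}\}$ in $L^1$ on $\A$, uniformly in $f$. This quadratic form has mean $\vartheta f\tr h_Z$ and, by Lemma \ref{l:known}(c), variance at most $C$. Now \eqref{eq:cond} and \eqref{eq:mean} prove (c). \qed

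\section{Proofs for the Examples}

\begin{proof}[Proof of Proposition \ref{p:mix}]
All statements below hold with probability tending to one over $X$. Let $\theta=(p/n)^{1/2}$, which is as small as we wish when $c$ is small. The vectors
\[
\zeta_i=\big(1,\ 12^{1/2}(r_i^2-3/2),\ (2/3)^{1/2}x_i\tr\big)\tr
\]
are independent and uniformly sub-Gaussian, with $\E\zeta_i\zeta_i\tr=I$. So $\|n^{-1}\sum_i\zeta_i\zeta_i\tr-I\|=O(\theta)$ (Vershynin, 2012, Theorem 5.39). Also $\max_i|\|\gamma_i\|^2/p-1|=o(1)$, because $p\gg\log n$. Hence, uniformly in $i$,
\[
h_i=\frac{2p}{3n}r_i^2\{1+O(\theta)+o(1)\}.
\]
With $q=(r_1^2,\ldots,r_n^2)\tr$, we have $\|Mq\|^2=(n/12)\{1+O(\theta)\}$. It follows that $\kappa\asymp p/n$ and $\|Mh\|\asymp p/n^{1/2}$, so $\eps=O(n^{1/2}/p+\theta)$. It also follows that $z^\circ$ is within $O(\theta)+o(1)$ of $Mq/\|Mq\|$.

To control all assignments at once, we use the small-ball method of Koltchinskii and Mendelson (2015). For a unit vector $v$, the variable $v\tr\zeta_1$ has the law of $v_1+v_212^{1/2}(r_1^2-3/2)+v_3(2/3)^{1/2}r_1\gamma_{11}$ for some unit $(v_1,v_2,v_3)\in\R^3$. None of these variables has an atom at zero. By compactness, there is $s>0$, depending only on $\pi_*$, with $\P(|v\tr\zeta_1|\le s)\le\pi_*/4$ for all $v$.

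The slabs $\{\zeta:|v\tr\zeta|\le s\}$ have Vapnik--Chervonenkis dimension $O(p)$. Their empirical frequencies are therefore uniformly within $O(\theta)$ of their probabilities, by Theorem 8.3.23 of Vershynin (2018) and the bounded differences inequality. For small $\theta$, each slab thus contains at most $\pi_*n/2$ of the points. So for every assignment and every unit $v$,
\[
n_t^{-1}\sum_{i:T_i=t}(v\tr\zeta_i)^2\ge s^2/2 .
\]
Appending $Mq/\|Mq\|$ therefore gives $\Sigma_t^+\succeq s^2I/4$, and appending $z^\circ$ gives $\Sigma_t^+\succeq s^2I/8$. Take $\lambda=s^2/8$, which fixes $K$. Then choose $C$ large and $c$ small enough that $\eps\le1/K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:spike}]
Label the further unit $0$. Let $N_j$ be the size of stratum $j$, and put $\ell=\sum_j\alpha_j^2/N_j=O(1/N)$. The Gram matrix of the columns is $\mathrm{diag}(N_j)+\alpha\alpha\tr$. By the Sherman--Morrison formula,
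\[
h_0=\frac{\ell}{1+\ell},\qquad h_i=\frac1{N_j}-\frac{\alpha_j^2}{N_j^2(1+\ell)}\quad\text{for $i$ in stratum $j$}.
\]
So $\kappa\asymp1/N\asymp p/n$, and Assumption \ref{a2} holds.

Define $\nu\in\R^n$ by $\nu_0=1$ and $\nu_i=-\alpha_j/N_j$ on stratum $j$. Then $\nu\perp\W$ and $\|\nu\|^2=1+\ell$. Together, $\W$ and $\nu$ span the vectors that are constant on each stratum, and $h$ is such a vector. Hence $Mh=(\nu\tr h)\nu/(1+\ell)$, where
\[
\nu\tr h=-\sum_j\frac{\alpha_j}{N_j}+O(1/N)=-\frac{m^{1/2}}{2N}+O(1/N).
\]
Thus $\|Mh\|_\infty\sim\|Mh\|\asymp\kappa p^{1/2}$. The remainder in Proposition \ref{p:bias} is $o(\kappa p^{1/2})$, so the same holds for $b_t$. Theorem \ref{t:number}(i) then forces $\kappa p^{1/2}=o(k^{1/2})$.
\end{proof}

\end{document}
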